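# A Short Proof of the Efficiency of C-NORTA in the Tail of Bivariate NORTA Distributions

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main efficiency theorem for C-NORTA, the rejection procedure of Ghosh and Pasupathy (2012). The theorem concerns a piecewise-linear set that encloses the target region in the normal space and is translated a distance $\lambda$, in a direction pointing into both half-planes determined by its unbounded edges. It states that C-NORTA's acceptance probability exceeds that of naïve rejection by a factor of at least $e^{\eta\lambda^2}$, for some $\eta>0$ and all large $\lambda$. We observe that this factor is exactly the reciprocal of the probability that one fixed, light-tailed random vector lies in the enclosing set. The theorem then follows from Markov's inequality, with an explicit $\eta$ and one hypothesis fewer. The same observation gives the known linear decay rate for normal vectors on half-spaces, and shows that for normal vectors the decay is no faster on any translated piecewise-linear set.

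*Key words:* simulation; random variable generation; acceptance/rejection; multivariate distribution; rare events

## 1. Introduction and Motivation

We study the cost of sampling a bivariate NORTA vector (Cario and Nelson 1997) conditioned on a rare set. The naïve approach draws unconditioned vectors until one lands in the set, so its acceptance probability is the probability of the set itself. Ghosh and Pasupathy (2012), henceforth GP, designed C-NORTA to avoid this cost. Their Theorem 1 finds its acceptance rate on normal half-spaces. Their Theorem 2, the general result, shows an exponential gain over the naïve approach on translated piecewise-linear sets.

GP reach Theorem 2 by way of cones. They split the majorizing function at its breakpoints, integrate each piece, and estimate the resulting normal probabilities, treating acute and obtuse cones separately. They then compare a general set with two cones, and pass to NORTA vectors under an additional approximation condition. We know of no other proof. As we shall see, none of these steps is needed once the area under the majorizing function is recognized as a probability.

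Related work deals with other procedures. The closest is Chopin (2011), who samples bivariate normals on rectangles, also by rejection on one marginal, and whose envelopes include the tail bound used in C-NORTA. Botev (2017) analyzes a tilted rejection sampler for normals under linear restrictions. Nagaraj et al. (2016) treat estimation in the tails of Gaussian copulas. Our own argument uses a familiar ingredient, the comparison of a normal tail with a Rayleigh law, which goes back at least to Marsaglia (1964). What we add is its use in analyzing C-NORTA.

### 1.1. Notation

The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. We write $y^+=\max(y,0)$, $I\{\cdot\}$ for an indicator, and $\|\cdot\|$ for the Euclidean norm. The vector $\mathbf N=(N_1,N_2)^t$ has independent standard normal components. For a fixed $\rho\in(-1,1)$, set

$$\sigma=\sqrt{1-\rho^2},\qquad A=\begin{bmatrix}1&0\\ \rho&\sigma\end{bmatrix},\qquad \mathbf Z=A\mathbf N .$$

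Then $\mathbf Z$ has standard normal marginals and correlation $\rho$. The NORTA vector with marginals $F_1,F_2$ is $\mathbf X=\Psi(\mathbf Z)$, where $\Psi_i(z)=F_i^{-1}(\Phi(z_i))$.

### 1.2. Problem Statement and Preliminaries

The goal is to sample $\mathbf X\mid\mathcal F$, where $\mathcal F$ is a Borel set with $\Pr\{\mathbf X\in\mathcal F\}>0$. C-NORTA first encloses $\mathcal F_N=\{z:\Psi(z)\in\mathcal F\}$ in a set

$$\mathcal G=\{z\in\mathbb R^2: z_2\ge l(z_1)\}\supseteq\mathcal F_N .$$

Until §4.1, $l:\mathbb R\to[-\infty,\infty]$ may be any Borel function. Sampling $\mathbf Z\mid\mathcal G$ is the special case in which $\Psi$ is the identity and $\mathcal F=\mathcal G$. With $m(x)=(l(x)-\rho x)/\sigma$, we have

$$A(x,y)^t\in\mathcal G\iff y\ge m(x).\tag{1}$$

For $t\ge0$ and $x\ge w$, we have $\phi(x+t)\le e^{-wt-t^2/2}\phi(x)$. Integrating over $x\ge w$ gives

$$\bar\Phi(w+t)\le e^{-wt-t^2/2}\,\bar\Phi(w),\qquad t\ge0.\tag{2}$$

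The case $w=0$ shows that $\bar\Phi\le h$, where

$$h(y)=\begin{cases}1,&y\le0,\\ \tfrac12e^{-y^2/2},&y>0.\end{cases}$$

Up to a constant factor, C-NORTA's majorizing function is $\phi(x)h(m(x))$; see GP's Equations (5), (10), and (25). Its area is

$$W=\int_{-\infty}^{\infty}\phi(x)\,h(m(x))\,dx .$$

The procedure repeats the following trial until a value is delivered.

**Algorithm 1 (One trial of C-NORTA)**

1. Draw $x$ from the density $\phi(x)h(m(x))/W$.
2. Continue with probability $\bar\Phi(m(x))/h(m(x))$. Otherwise, reject.
3. Draw $y$ from the standard normal law conditioned on $[m(x),\infty)$, and set $z=A(x,y)^t$.
4. Deliver $\Psi(z)$ if it lies in $\mathcal F$. Otherwise, reject.

GP carry out Step 1 by composition of truncated normals, a choice that does not affect acceptance. The *acceptance probability* $P$ is the probability that a trial delivers a value. Our lower bounds on $P$ also hold if only the rejections in Step 2 are counted, because that can only increase $P$.

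### 1.3. Contributions

1. We prove both parts of GP's Theorem 2 at once (Theorem 2 below). The whole proof is Proposition 1 together with the argument in §4.1. It gives an explicit exponent and does not need GP's condition (19).
2. We derive GP's Theorem 1 for normal half-spaces from the same identity (Theorem 1 below).
3. We show that, when sampling a normal vector on any translated piecewise-linear set, the acceptance probability is at least a constant multiple of $1/\lambda$ for large $\lambda$ (Theorem 3). GP obtain this rate for half-spaces.

No result of GP is used in the proofs.

## 2. An Overview of the Argument

The argument rests on two facts.

(a) The ratio of C-NORTA's acceptance probability to the naïve one is $1/W$, whatever the target $\mathcal F$. This is the usual accounting for rejection methods (Devroye 1986, Chapter II).

(b) The bound $h$ is itself the tail of a probability distribution.

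To make (b) precise, let $Y$ be independent of $N_1$, equal to $0$ with probability $1/2$ and otherwise Rayleigh distributed. That is, $Y$ has an atom of mass $1/2$ at zero and density

$$\tfrac12\,y\,e^{-y^2/2}=\sqrt{\pi/2}\;y\,\phi(y),\qquad y>0.\tag{3}$$

Then $\Pr\{Y\ge y\}=h(y)$ for every $y$. Define $\mathbf V=A(N_1,Y)^t$, and note that its law does not depend on $\mathcal F$ or $\mathcal G$.

**Proposition 1.** *A value delivered by Algorithm 1 has the law of $\mathbf X\mid\mathcal F$. Moreover, $W=\Pr\{\mathbf V\in\mathcal G\}$, and*

$$\frac{P}{\Pr\{\mathbf X\in\mathcal F\}}=\frac1{\Pr\{\mathbf V\in\mathcal G\}}.\tag{4}$$

*Proof.* Multiplying the contributions of Steps 1–3, the pairs $(x,y)$ that reach Step 4 have the subprobability density

$$\frac{\phi(x)h(m(x))}{W}\cdot\frac{\bar\Phi(m(x))}{h(m(x))}\cdot\frac{\phi(y)I\{y\ge m(x)\}}{\bar\Phi(m(x))}=\frac{\phi(x)\phi(y)I\{y\ge m(x)\}}{W}.$$

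By (1) and the inclusion $\mathcal F_N\subseteq\mathcal G$, a trial therefore delivers a value in a Borel set $\mathcal B\subseteq\mathcal F$ with probability $\Pr\{\mathbf X\in\mathcal B\}/W$. This proves exactness and gives $P=\Pr\{\mathbf X\in\mathcal F\}/W$. Finally, conditioning on $N_1$ and using (1),

$$W=\mathrm E\,h(m(N_1))=\Pr\{Y\ge m(N_1)\}=\Pr\{\mathbf V\in\mathcal G\}.\qquad\square$$

Thus C-NORTA gains over the naïve approach exactly to the extent that $\mathcal G$ is rare for $\mathbf V$. A reader interested only in the main theorem can now go directly to §4.1.

## 3. C-NORTA on Normal Half-Spaces

How many trials does C-NORTA need to sample $\mathbf Z\mid\mathcal G$? By Proposition 1, the mean number is $W/\Pr\{\mathbf Z\in\mathcal G\}$. The next result identifies it to within one trial.

**Proposition 2.** *If $p=\Pr\{\mathbf Z\in\mathcal G\}>0$, then*

$$0\le \frac Wp-\sqrt{\pi/2}\;\mathrm E[N_2^+\mid\mathbf Z\in\mathcal G]\le1 .$$

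*Proof.* Separating the density (3) from the atom at zero,

$$W=\Pr\{Y\ge m(N_1)\}=\sqrt{\pi/2}\;\mathrm E\big[N_2^+I\{N_2\ge m(N_1)\}\big]+\tfrac12\Pr\{m(N_1)\le0\}.$$

The last term equals $\Pr\{m(N_1)\le0\le N_2\}$, which lies in $[0,p]$ by (1). Divide by $p$. $\square$

**Theorem 1.** *Let $\mathcal G^\lambda=\{z:c^tz\ge v+\lambda c^td\}$, where $c$ and $d$ are unit vectors with $c_2>0$ and $c^td>0$. Put $\tau=\|A^tc\|$. The acceptance probability $P(\lambda)$ of C-NORTA for $\mathbf Z\mid\mathcal G^\lambda$ satisfies*

$$\lim_{\lambda\to\infty}\lambda P(\lambda)=\frac{\tau^2}{\sigma}\cdot\frac{2}{c_2\,c^td\,\sqrt{2\pi}}.$$

*Proof.* Set $e=A^tc/\tau$ and $w=(v+\lambda c^td)/\tau$, and take $\lambda$ large enough that $w>0$. The variables $S=e^t\mathbf N$ and $T=e_1N_2-e_2N_1$ are independent standard normals. We have $N_2=e_2S+e_1T$, and the event $\{\mathbf Z\in\mathcal G^\lambda\}$ is $\{S\ge w\}$. By (2),

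$$\mathrm E[S-w\mid S\ge w]=\int_0^\infty\frac{\bar\Phi(w+t)}{\bar\Phi(w)}\,dt\le\frac1w .$$

Since $e_2w>0$, we have $|N_2^+-e_2w|\le|N_2-e_2w|\le|S-w|+|T|$. Hence $\mathrm E[N_2^+\mid S\ge w]=e_2w+O(1)$, and Proposition 2 gives

$$1/P(\lambda)=\sqrt{\pi/2}\;e_2w+O(1).$$

Substitute $e_2=\sigma c_2/\tau$ and the value of $w$. $\square$

GP state their constant in coordinates where the normal vector has independent components. There $\tau=\sigma=1$, and the limit above is theirs. The factor $\tau^2/\sigma$ converts it to the original coordinates. The case $c_2<0$ reduces to the one treated by the reflection $z\mapsto-z$.

## 4. C-NORTA on General Piecewise-Linear Sets

### 4.1. Asymptotic Sampling Efficiency

Call $\mathcal G$ *piecewise linear* (PL) if $l$ consists of finitely many affine pieces, with jumps allowed. The two unbounded edges of $\mathcal G$ lie on lines $r^tz=u$ and $s^tz=v$. As in GP's characteristic cone, the unit normals $r$ and $s$ point into $\mathcal G$, so that $r_2,s_2\ge0$. To cover GP's step-function boundaries, we also allow $l=\pm\infty$ on a terminal half-line, in which case the corresponding edge is vertical. For a unit vector $d$, the translated set is $\mathcal G^\lambda=\mathcal G+\lambda d$.

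**Theorem 2.** *Let $\mathcal G$ be a PL set, and let $d$ satisfy $r^td>0$ and $s^td>0$. Put*

$$a=\min\left\{\frac{r^td}{\|A^tr\|},\ \frac{s^td}{\|A^ts\|}\right\},$$

*and fix any $\eta$ with $0<\eta<a^2/2$.*

*(i) The acceptance probability $P(\lambda)$ of C-NORTA for $\mathbf Z\mid\mathcal G^\lambda$ satisfies*

$$\lim_{\lambda\to\infty}e^{-\eta\lambda^2}\frac{P(\lambda)}{\Pr\{\mathbf Z\in\mathcal G^\lambda\}}=\infty .$$

*(ii) Let $\mathbf X=\Psi(\mathbf Z)$ be a NORTA vector, and let $\mathcal F^\lambda$ be Borel sets with $\Pr\{\mathbf X\in\mathcal F^\lambda\}>0$ and $\mathcal F_N^\lambda\subseteq\mathcal G^\lambda$. The acceptance probability $P(\lambda)$ of C-NORTA for $\mathbf X\mid\mathcal F^\lambda$, run with the enclosing set $\mathcal G^\lambda$, satisfies*

$$\lim_{\lambda\to\infty}e^{-\eta\lambda^2}\frac{P(\lambda)}{\Pr\{\mathbf X\in\mathcal F^\lambda\}}=\infty .$$

*Proof.* By (4), the ratio in both parts equals $1/\Pr\{\mathbf V\in\mathcal G^\lambda\}$. It suffices to show that $e^{\eta\lambda^2}\Pr\{\mathbf V\in\mathcal G^\lambda\}\to0$.

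First, there is a constant $b\ge0$ such that

$$\mathcal G\subseteq\{z:r^tz\ge-b\}\cup\{z:s^tz\ge-b\}.\tag{5}$$

Indeed, outside a vertical strip containing all breakpoints of $l$, each point of $\mathcal G$ satisfies $r^tz\ge u$ or $s^tz\ge v$. Inside the strip, $z_1$ is bounded. If an unbounded edge is vertical, its linear form is therefore bounded on the strip. Otherwise $l$ is bounded below there, and so is $r^tz$ on $\mathcal G$.

Now let $R=(N_1^2+Y^2)^{1/2}$. If $\mathbf V\in\mathcal G^\lambda$, then (5) and the Cauchy–Schwarz inequality give, for $n=r$ or $n=s$,

$$\lambda\,n^td-b\le n^t\mathbf V\le\|A^tn\|\,R .$$

Hence $R\ge a\lambda-b'$, where $b'=b/\min\{\|A^tr\|,\|A^ts\|\}$.

Choose $\theta$ with $\eta/a^2<\theta<1/2$. The normal density and (3) show that $K=\mathrm E\,e^{\theta R^2}$ is finite. For $\lambda\ge b'/a$, Markov's inequality yields

$$\Pr\{\mathbf V\in\mathcal G^\lambda\}\le\Pr\{R\ge a\lambda-b'\}\le K e^{-\theta(a\lambda-b')^2}.$$

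Since $\theta a^2>\eta$, the right-hand side is $o(e^{-\eta\lambda^2})$. $\square$

We make three comments on the relation to GP's statement.

First, GP assert that the lower limits in (i) and (ii) are positive for some $\eta>0$, the value $\infty$ being allowed (see the discussion after their Proposition 4). Theorem 2 contains this assertion. The inclusion $\mathcal F_N^\lambda\subseteq\mathcal G^\lambda$ is not an added hypothesis, since it is Step 1 of their algorithm.

Second, in part (ii) GP assume continuous, strictly increasing marginals and a half-space $\mathcal F^\lambda$. They also assume their condition (19), namely

$$\liminf_{\lambda\to\infty}\frac{\Pr\{\mathbf Z\in\mathcal F_N^\lambda\}}{\Pr\{\mathbf Z\in\mathcal G^\lambda\}}>0.\tag{6}$$

None of these assumptions is needed, because the target cancels in (4).

Third, the shape of $\mathcal G$ enters only through (5), so convex and nonconvex sets are handled together. GP's Proposition 4(i), a finer rate specific to acute cones, is not part of their Theorem 2, and we neither use nor rederive it.

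### 4.2. Absolute Sampling Efficiency

Theorem 2 compares two procedures. We now bound the acceptance probability itself.

**Theorem 3.** *(i) In the setting of §1.2, with any Borel function $l$, put $p=\Pr\{\mathbf Z\in\mathcal G\}$ and $q=\Pr\{\mathbf X\in\mathcal F\}>0$. Then*

$$P\ge\frac qp\cdot\frac1{3/2+\sqrt{\pi\log(1/p)}}.$$

*(ii) For any PL set $\mathcal G$ and unit vector $d$, the acceptance probability of C-NORTA for $\mathbf Z\mid\mathcal G^\lambda$ satisfies*

$$\liminf_{\lambda\to\infty}\lambda P(\lambda)\ge\frac{\sqrt{2/\pi}}{\|A^{-1}d\|}.$$

*Proof.* For (i), we use the standard truncation argument behind the level-1 inequality (see O'Donnell 2014, §5.4). For $t\ge0$, we have $N_2^+\le t+N_2I\{N_2>t\}$, and so

$$\mathrm E[N_2^+\mid\mathbf Z\in\mathcal G]\le t+\phi(t)/p .$$

Take $t=\sqrt{2\log(1/p)}$, for which $\phi(t)/p=1/\sqrt{2\pi}$. Proposition 2 then gives $W/p\le3/2+\sqrt{\pi\log(1/p)}$. The claim follows because $P=q/W$.

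For (ii), the set $A^{-1}\mathcal G$ contains a disc. Hence $A^{-1}\mathcal G^\lambda$ contains a disc of fixed radius, all of whose points have norm at most $\lambda\|A^{-1}d\|+O(1)$. Bounding the density of $\mathbf N$ from below on this disc, we find that $p=\Pr\{\mathbf Z\in\mathcal G^\lambda\}$ satisfies

$$\sqrt{2\log(1/p)}\le\lambda\|A^{-1}d\|+O(1).$$

Apply (i) with $q=p$. $\square$

The constant in (ii) is attained when $\rho=0$ and $c=d=(0,1)^t$ in Theorem 1.

Part (i) also covers enclosing sets $\mathcal G^\lambda$ that are chosen afresh for each $\lambda$ rather than translated, provided (6) holds. Write $q(\lambda)=\Pr\{\mathbf X\in\mathcal F^\lambda\}$. Since $p\ge q$, there are constants $\varepsilon,\varepsilon'>0$ such that, for large $\lambda$,

$$1\ge P(\lambda)\ge\frac{\varepsilon}{3/2+\sqrt{\pi\log(1/q(\lambda))}}\ge\varepsilon'\sqrt{q(\lambda)} .$$

The gain $P(\lambda)/q(\lambda)$ thus lies between $\varepsilon' q(\lambda)^{-1/2}$ and $q(\lambda)^{-1}$. Under (6), the conclusion of Theorem 2(ii) therefore holds for some $\eta>0$ if and only if $q(\lambda)=O(e^{-\eta'\lambda^2})$ for some $\eta'>0$. Without that decay, no procedure could achieve such a gain.

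## 5. Concluding Remarks

The area under C-NORTA's majorizing function is the probability of the enclosing set after one normal coordinate is replaced by $Y$. The light tail of $Y$ gives the exponential gain over naïve rejection. The factor $y$ in its density gives the linear decay on half-spaces.

We close with two limitations.

(i) For a general NORTA target, the absolute bound in Theorem 3(i) carries the factor $q/p$. A tight enclosure is unnecessary for Theorem 2, but it still matters for the running time. We have not addressed how to construct one.

(ii) By Theorem 1, the acceptance probability can tend to zero even when the enclosure is exact. Removing this loss requires a different proposal, as in the settings treated by Chopin (2011) and Botev (2017).
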